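\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Area-preserving bi-Lipschitz maps for point processes on convex and non-convex surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point patterns on the surface of an object can be analysed by moving them to a sphere. The mapping theorem of Ward, Cohen and Adams does this for Poisson processes on convex shapes, but it loses homogeneity and gives no control of distances. We show that every convex surface in $\R^3$ with area $4\pi$ and diameter $\ell$ has an area-preserving map onto the unit sphere that changes geodesic distances by a factor of at most $C_0\ell$, where $C_0$ is an absolute constant. No smoothness or strict convexity is assumed. Complete spatial randomness is then mapped exactly to complete spatial randomness. For every individual shape the bound is optimal up to the constant, even among maps that do not preserve area. We also remove convexity: every closed orientable surface of bounded integral curvature without cusps has an area-preserving bi-Lipschitz map onto a surface of constant curvature. Without a curvature condition this fails, even for star-shaped surfaces arbitrarily close to the sphere. As an application, we obtain a $K$-function estimator whose null distribution does not depend on the shape and whose null variance is the smallest over all choices of map.
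\end{abstract}

\section{Introduction}

Point patterns are increasingly recorded on curved surfaces, a typical example being the positions of molecules on a cell membrane. The usual functional summary statistics rely on symmetries of the underlying space. They are well developed on the sphere $\Sph$ \cite{Lawrence,MollerRubak}, whereas a general surface has no symmetries at all.

Ward, Cohen and Adams \cite{WCA} addressed this by projecting a convex shape $\D$ radially onto $\Sph$. Their main result, Theorem 2 of \cite{WCA}, is a version of the Mapping Theorem \cite{Kingman}: the image of a Poisson process is Poisson, with an intensity that they compute. The method has since been extended to marked processes \cite{WCAmarked}, and intensity estimation has been developed on manifolds \cite{WBC}. Three difficulties remain. Complete spatial randomness (CSR) becomes an inhomogeneous process, so each shape has its own null distribution. Distances may be badly distorted, which \cite{WCA} suggests as a reason for the loss of power seen on elongated ellipsoids. Finally, the construction of a map for non-convex shapes is left open in \cite{WCA}. The recent surface area $K$-function of \cite{CWCW} avoids a map by using geodesic balls of fixed area. This makes the null mean, although not the null distribution, independent of the surface.

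We treat the three difficulties together by constructing maps that preserve area and control distances. For convex shapes the control is of the best possible order. The main tool is a local result: on a surface of bounded total curvature, a bi-Lipschitz chart can be replaced by one that also preserves area, with a constant that does not depend on how the curvature is distributed.

Section \ref{sec:prelim} fixes notation and states the problem. Section \ref{sec:existing} reviews the closest geometric results and shows that the problem does not always have a solution. Section \ref{sec:main} contains the mapping theorems, and Section \ref{sec:examples} compares them with earlier maps on spheroids. Section \ref{sec:testing} gives consequences for testing CSR. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A \emph{convex shape} is the boundary of a compact convex subset of $\R^3$ with non-empty interior. For any surface $\D$ we write $d_\D$ for geodesic distance and $\lambda_\D$ for area. Closed surfaces are assumed to be connected. The Gauss curvature of a smooth surface is $\kappa$. A point process on $\D$ is CSR if it is Poisson with constant positive intensity with respect to $\lambda_\D$.

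The Lipschitz constant of a map $f$ is $\Lip(f)$. An injective map is \emph{$L$-bi-Lipschitz} if $\Lip(f)\le L$ and $\Lip(f^{-1})\le L$. It is \emph{area-preserving} if every Borel set has the same area as its image. The letters $C$ and $c$ denote positive absolute constants, and $C(L)$ a constant depending only on $L$. Their values may change between occurrences.

For non-convex shapes we use Alexandrov's closed surfaces of \emph{bounded integral curvature} \cite{Reshetnyak,Troyanov}. These are the closed surfaces whose geodesic distance is a uniform limit of smooth Riemannian distances with $\int|\kappa|$ bounded. Their curvature is a finite signed measure, and a \emph{cusp} is a point carrying curvature $2\pi$. Convex shapes, polyhedra and smooth surfaces belong to this class and have no cusps. So do surfaces that are locally graphs of differences of convex functions.

Squares in $\R^2$ are closed, with sides parallel to the axes, and $3Q$ is the square concentric with $Q$ and three times as wide. Planar Lebesgue measure is written $|A|$.

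\begin{dfn}
A density $\sigma$ on a Borel set $Q\subset\R^2$ is \emph{$L$-realisable} if there is an $L$-bi-Lipschitz map $\psi:Q\to\R^2$ with $|\psi(A)|=\int_A\sigma$ for all Borel $A\subset Q$.
\end{dfn}

\subsection{Statement of the problem}

After a change of units we may suppose that $\lambda_\D(\D)=4\pi$. Comparing intensity measures shows that a homeomorphism $\D\to\Sph$ takes CSR to CSR exactly when it preserves area. A bi-Lipschitz bound ensures that clustering and inhibition reappear at comparable distances. We therefore ask the following.

\begin{quote}
Which surfaces $\D$ have an area-preserving bi-Lipschitz map onto $\Sph$, or onto a model surface of the same topology? How small can its bi-Lipschitz constant be?
\end{quote}

\section{Existing maps and the obstacle to preserving area}\label{sec:existing}

\subsection{Existing maps}

Area-preserving maps between smooth surfaces are given by Moser's theorem \cite{Moser}, extended to H\"older densities in \cite{DM}. Polyhedra are treated in \cite{HP}. The resulting bi-Lipschitz constants depend on norms of the density or on the triangulation, so these results do not pass to general convex shapes by approximation. Conversely, \cite{BL,BB,Burago} give bi-Lipschitz maps under integral curvature bounds alone, but those maps do not preserve area.

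The closest result that we know is due to Aryan, Han and Zhu \cite{AHZ}, who use inverse mean curvature flow. After rescaling, their Theorem 1.1 says that a two-sphere of area $4\pi$ with $\kappa\ge\kappa_0>0$ has an area-preserving $\kappa_0^{-1/2}$-bi-Lipschitz map onto $\Sph$. They also treat non-smooth spheres with such a lower curvature bound. The hypothesis excludes every shape with a flat, cylindrical or saddle-shaped part, including the capsules used to model bacteria.

\subsection{The obstacle to preserving area}

One might hope to start from any bi-Lipschitz map and then correct its Jacobian. However, there are densities, bounded above and away from zero, that are not realisable \cite{BK,McMullen}. They give rise to actual surfaces on which the problem has no solution.

\begin{prop}\label{prop:counter}
For every $\varepsilon>0$ there is a star-shaped Lipschitz surface $\D\subset\R^3$ of area $4\pi$ such that radial projection $\D\to\Sph$ is $(1+\varepsilon)$-bi-Lipschitz, but no bi-Lipschitz homeomorphism $\D\to\Sph$ takes CSR to CSR.
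\end{prop}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

The Jacobian of the radial projection of a convex shape can be discontinuous on a dense set. It is therefore not evident that convex shapes escape this obstacle.

\section{Area-preserving mapping theorems}\label{sec:main}

\subsection{Mapping from a convex shape to $\Sph$}

Our main result strengthens Theorem 2 of \cite{WCA}.

\begin{thm}\label{thm:convex}
There is an absolute constant $C_0$ such that the following holds for every convex shape $\D$ with area $4\pi$ and Euclidean diameter $\ell$.
\begin{enumerate}[(i)]
\item There is an area-preserving homeomorphism $f:\D\to\Sph$ with
\begin{equation}\label{eq:main}
\frac{d_\D(x,y)}{C_0\ell}\le d_{\Sph}(f(x),f(y))\le C_0\ell\, d_\D(x,y),\qquad x,y\in\D.
\end{equation}
\item If $X$ is a Poisson process on $\D$ with intensity function $\rho$, then $f(X)$ is a Poisson process on $\Sph$ with intensity function $\rho\circ f^{-1}$. A point process $X$ is CSR on $\D$ if and only if $f(X)$ is CSR on $\Sph$.
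\item Every homeomorphism $F:\D\to\Sph$, area-preserving or not, satisfies
\[
\Lip(F)\ge \ell/4\qquad\text{and}\qquad \Lip(F^{-1})\ge \ell/\pi.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:convex}.
\end{proof}

\begin{rmk}
By (iii), both inequalities in \eqref{eq:main} have the optimal order for every convex shape. Thus preserving area costs at most an absolute factor in either Lipschitz constant. If $\kappa\ge\kappa_0>0$, the Bonnet--Myers theorem gives $\ell\le\pi\kappa_0^{-1/2}$, so \eqref{eq:main} recovers the bound of \cite{AHZ} for convex shapes up to an absolute factor. It does not recover their sharp constant.
\end{rmk}

\subsection{Mapping from a non-convex shape}

Theorem \ref{thm:convex} rests on the following local statement, in which the curvature may have either sign.

\begin{prop}\label{prop:chart}
Let $\Sigma$ be a smooth Riemannian surface, $Q$ a square, and $h:3Q\to\Sigma$ a topological embedding that multiplies the length of every curve by a factor in $[L^{-1},L]$. If $\int_{h(3Q)}|\kappa|\,d\lambda_\Sigma\le\Omega$, then the Jacobian of $h$ is $C(L,\Omega)$-realisable on $Q$.
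\end{prop}
\begin{proof}
See Appendix \ref{app:chart}.
\end{proof}

The proof uses Chebyshev nets where the curvature is small, an approach to bi-Lipschitz charts due to Bakelman \cite{Bakelman} and developed in \cite{BIM}. The additional observation is that integrating the area element along the \emph{diagonals} of the net gives a Lipschitz coordinate. Large curvature is then reduced to finitely many point singularities. The pieces are joined using the extension theorem of Prasolov \cite{Prasolov}. As in that paper, we first correct the Jacobian on each tile of a tiling and then correct it globally.

\begin{thm}\label{thm:general}
Let $\M$ be a closed orientable smooth Riemannian surface, and let $\D$ be a surface homeomorphic to $\M$ with the same area.
\begin{enumerate}[(i)]
\item If $\D$ is smooth, is $L$-bi-Lipschitz homeomorphic to $\M$, and has $\int_\D|\kappa|\,d\lambda_\D\le\Omega$, then there is an area-preserving $C(\M,L,\Omega)$-bi-Lipschitz homeomorphism $f:\D\to\M$.
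\item If $\D$ has bounded integral curvature and no cusps, then there is an area-preserving bi-Lipschitz homeomorphism $f:\D\to\M$.
\end{enumerate}
In both cases Theorem \ref{thm:convex}(ii) holds with $\M$ in place of $\Sph$.
\end{thm}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\begin{rmk}
We can always take $\M$ to have constant curvature. In genus zero it is then a round sphere, and in genus one a flat torus, so rotations or translations are available for defining summary statistics. Proposition \ref{prop:counter} shows that bounded integral curvature in (ii) cannot be replaced by star-shapedness and Lipschitz regularity.
\end{rmk}

\section{Examples}\label{sec:examples}

Consider spheroids of area $4\pi$, centred at the origin, with semi-axes $(a,a,b)$.

\subsection{Oblate spheroid}

Let $b\to0$, so that $\ell\to2\sqrt2$. Radial projection stretches by $1/b$ at the poles. The axis scaling used for ellipsoids in \cite{WCA} stretches by $1/b$ at the equator. The least curvature is $b^2/a^4$, so the bound of \cite{AHZ} is $a^2/b$. All three quantities diverge, while the constant in \eqref{eq:main} stays bounded.

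\subsection{Prolate spheroid}

Let $b\to\infty$, so that $\ell=2b$ and $a$ has order $1/\ell$. The upper pole and a point at height $b/2$ are at least $b/2$ apart, and subtend an angle of at most $\sqrt3\,a/b$ at the origin. The inverse of radial projection therefore has Lipschitz constant at least $c\ell^3$, compared with $C_0\ell$ in \eqref{eq:main}. Axis scaling has the optimal order here, but does not preserve area. Theorem \ref{thm:convex}(iii) shows that no choice of map avoids the shrinking of distances noticed in \cite[Appendix F.3]{WCA}.

\section{Testing for CSR}\label{sec:testing}

Let $\D$ have area $4\pi$. Let $F:\D\to\Sph$ be a homeomorphism carrying $\lambda_\D$ to $\tilde\rho\,\lambda_{\Sph}$, with $\tilde\rho$ bounded above and away from zero. For a pattern $X$ with $n\ge2$ events, the estimator of \cite{WCA} is
\[
\tilde K_F(r)=\frac{4\pi}{n(n-1)}\sum_{x,y\in F(X)}^{\neq}\frac{\mathbf 1[d_{\Sph}(x,y)\le r]}{\tilde\rho(x)\tilde\rho(y)},\qquad 0<r\le\pi .
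\]
For an area-preserving map $f$ we have $\tilde\rho=1$. Under CSR and given $n$, the mapped events are then independent and uniform on $\Sph$. Hence every statistic of $f(X)$ has a null distribution that depends on $n$ alone, and one set of critical values serves all shapes.

\begin{prop}\label{prop:test}
Condition on there being $n\ge2$ events, and write $q=(1-\cos r)/2$.
\begin{enumerate}[(i)]
\item Under CSR, $\tilde K_F(r)$ has mean $4\pi q$ and
\[
\Var(\tilde K_F(r))\ge\frac{32\pi^2q(1-q)}{n(n-1)},
\]
with equality if $F$ preserves area. If $F$ does not preserve area, then for fixed $r$ the variance has exact order $1/n$.
\item Let $\D$ and $f$ be as in Theorem \ref{thm:convex}, and let $0<\alpha<1$ satisfy $\alpha n(n-1)\ge2$. Choose $r$ so that $q=2/(\alpha n(n-1))$. The test that rejects CSR when $\tilde K_f(r)=0$ has level at most $\alpha$. It rejects every pattern whose geodesic hard-core distance exceeds $2\pi C_0\ell/(n\sqrt\alpha)$.
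\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

\section{Discussion \& Conclusion}

Testing for CSR on any convex shape is equivalent to testing for CSR on the sphere, through a map whose distortion is within an absolute factor of the least possible. A bi-Lipschitz reduction of the same kind exists for non-convex surfaces of bounded integral curvature without cusps, and need not exist for Lipschitz surfaces.

These are existence results. We do not compute $C_0$, which depends on a non-explicit constant in \cite{Prasolov}, and for non-smooth shapes the map is obtained as a limit. In applications it would have to be approximated, and Theorem \ref{thm:convex} provides a benchmark for numerical methods such as \cite{LY}. We make no claim about power relative to the intrinsic statistic of \cite{CWCW}. Our argument is two-dimensional, and we do not know whether every convex hypersurface in higher dimensions has a volume-preserving bi-Lipschitz map onto a sphere.

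\appendix

\section{Area-preserving charts}\label{app:chart}

In this appendix we prove Proposition \ref{prop:chart}. We use three elementary facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Triangular (Knothe--Rosenblatt) maps.} Let $L^{-1}\le\sigma\le L$ on a square centred at the origin, and suppose that $G(x_1,x_2)=\int_0^{x_1}\sigma(s,x_2)\,ds$ is $L$-Lipschitz in $x_2$. Then $x\mapsto(G(x),x_2)$ has Jacobian $\sigma$. It is $C(L)$-bi-Lipschitz, because $|x_1-y_1|\le L|G(x)-G(y)|+L^2|x_2-y_2|$. In particular, on a square of side $s$, an $(L/s)$-Lipschitz density with values in $[L^{-1},L]$ is $C(L)$-realisable.

\item \emph{Gluing.} Take closed topological discs with disjoint interiors in a complete surface, each with an $L$-bi-Lipschitz self-homeomorphism fixing its boundary pointwise. These maps, together with the identity elsewhere, form an $L$-bi-Lipschitz homeomorphism. To see this for two points not in a common disc, cut a shortest path where it first leaves the interior of the disc containing one endpoint, and where it last enters that of the other. The cut points are fixed, and the triangle inequality applies. The inverse is treated in the same way.

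\item \emph{Cylinders.} Let $\log p(\tau)$ be $L$-Lipschitz. An $L$-bi-Lipschitz homeomorphism of a flat cylinder with coordinates $(\tau,\theta)$, which changes $\tau$ by at most $L$, changes lengths in the metric $p^2(d\tau^2+d\theta^2)$ by a factor of at most $Le^{L^2}$.
\end{enumerate}

\subsection{Small curvature}

\begin{lemma}\label{lem:small}
Let $U$ be a smooth Riemannian surface homeomorphic to the plane, with $\int_U|\kappa|\,d\lambda_U\le1/2$. Suppose that the closed ball $B(o,3r)$ is compact. Then $B(o,r/8)$, with the distance $d_U$, has an area-preserving $C$-bi-Lipschitz map into $\R^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the net.} Take perpendicular unit-speed geodesics $\gamma_1,\gamma_2:[-r,r]\to U$ with $\gamma_1(0)=\gamma_2(0)=o$. Put $S_s=[-s,s]^2$. We solve
\[
\nabla_uZ_v=\nabla_vZ_u=0,\qquad Z(u,0)=\gamma_1(u),\qquad Z(0,v)=\gamma_2(v)
\]
for $Z:S_r\to U$. In global coordinates on $U$ this is the semilinear Goursat problem $Z_{uv}+\Gamma(Z)(Z_u,Z_v)=0$, where $\Gamma$ denotes the Christoffel symbols. Picard iteration gives a unique smooth solution on a square whose side depends only on $C^1$ bounds for the data and local bounds for $\Gamma$ and its derivatives. The equation preserves $|Z_u|=|Z_v|=1$, so the solution remains in the compact set $B(o,2r)$ with bounded first derivatives. It can therefore be continued, square by square, to all of $S_r$.

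Let $\omega$ be the oriented angle from $Z_u$ to $Z_v$, with $\omega(0,0)=\pi/2$. Both fields are parallel along the axes, so $\omega=\pi/2$ there. If $J$ is rotation by $\pi/2$, then $\nabla_uZ_u=-\omega_uJZ_u$. Computing $(\nabla_u\nabla_v-\nabla_v\nabla_u)Z_u$ gives the classical identity behind Hazzidakis' formula,
\begin{equation}\label{eq:sg}
\omega_{uv}=-(\kappa\circ Z)\sin\omega .
\end{equation}

\emph{Step 2: the net is embedded.} Let $s>0$ be the supremum of those $s'\le r$ for which $Z$ is an injective immersion on $S_{s'}$. The area element is $\sin\omega\,du\,dv$, so \eqref{eq:sg} gives $\iint_{S_s}|\omega_{uv}|\le1/2$. Define $a(u)=\int_{-s}^s|\omega_{uv}|\,dv$ and $b(v)=\int_{-s}^s|\omega_{uv}|\,du$. Integrating from the axes, we obtain on $S_s$
\begin{equation}\label{eq:ab}
|\omega-\tfrac\pi2|\le\tfrac12,\qquad|\omega_u|\le a(u),\qquad|\omega_v|\le b(v),\qquad\int a\le\tfrac12,\qquad\int b\le\tfrac12 .
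\end{equation}
The induced metric $du^2+2\cos\omega\,du\,dv+dv^2$ thus lies between $1/2$ and $3/2$ times the Euclidean metric. In particular $Z$ is an immersion on $S_s$.

Consider the image of a segment in $S_s$ with direction $(z_1,z_2)$. Its velocity makes the angle $\arg(z_1+z_2e^{i\omega})$ with $Z_u$. The derivative of this angle with respect to $\omega$ has modulus at most $1/\sin\omega\le2$. By \eqref{eq:ab}, the total variation of $\omega$ along the segment is at most $1$, and the total turning of $Z_u$ relative to parallel transport is at most $1/2$. The image therefore has total absolute geodesic curvature at most $5/2$.

If $Z$ were not injective on $S_s$, the image of some segment would be a simple closed curve with at most one corner. It would bound a disc in $U$, and the Gauss--Bonnet formula would give $2\pi\le1/2+5/2+\pi$, which is false. So $Z$ is an injective immersion on the compact set $S_s$, and hence on a neighbourhood of it in $S_r$. This forces $s=r$.

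\emph{Step 3: integration along diagonals.} Put $\xi=(u+v)/\sqrt2$ and $\eta=(u-v)/\sqrt2$. On $S'=\{|\xi|,|\eta|\le r/\sqrt2\}\subset S_r$ define $G(\xi,\eta)=\int_0^\xi\sin\omega\,d\xi'$. Along the line of integration $du=dv=d\xi'/\sqrt2$, so
\[
|G_\eta|\le\int\frac{a(u)+b(v)}{\sqrt2}\,|d\xi'|\le\int a+\int b\le1 .
\]
By (F1), the map $(G,\eta)$ is $C$-bi-Lipschitz on $S'$ with Jacobian $\sin\omega$. Hence $(G,\eta)\circ Z^{-1}$ preserves area.

A curve from $o$ that leaves the interior of $Z(S')$ has length at least $r/2$. So $Z(S')$ contains $B(o,r/4)$, and with it a shortest path between any two points of $B(o,r/8)$. Since $S'$ is convex, it follows that $Z^{-1}$ is $\sqrt2$-bi-Lipschitz on $B(o,r/8)$.
\end{proof}

\subsection{Exchanging densities on a square}

\begin{known}[{Prasolov \cite[Theorem 1.1]{Prasolov}}]
Every $L$-bi-Lipschitz map of the boundary of $[-1,1]^2$ onto the boundary of a planar domain of area $4$ extends to an area-preserving $C(L)$-bi-Lipschitz map of $\R^2$.
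\end{known}

\begin{lemma}\label{lem:exchange}
Let $\sigma$ and $\sigma'$ be $L$-realisable densities on a square $Q$ with equal integrals. Then some $C(L)$-bi-Lipschitz homeomorphism of $Q$ fixes $\partial Q$ pointwise and carries $\sigma\,dx$ to $\sigma'\,dx$.
\end{lemma}

\begin{proof}
By scaling, take $Q=[-1,1]^2$. The common mean $m$ of the densities lies in $[L^{-2},L^2]$. Let $\psi$ realise $\sigma$ and put $\psi_1=m^{-1/2}\psi$, so that $|\psi_1(Q)|=4$. Let $\Psi$ be the extension of $\psi_1|_{\partial Q}$ given by Prasolov's theorem. The Jordan curve theorem gives $\Psi(Q)=\psi_1(Q)$. Thus $\Psi^{-1}\circ\psi_1$ is a $C(L)$-bi-Lipschitz homeomorphism of $Q$ that fixes $\partial Q$ and carries $\sigma\,dx$ to $m\,dx$. Follow it by the inverse of the corresponding map for $\sigma'$.
\end{proof}

\subsection{Finitely many singular points}

\begin{lemma}\label{lem:points}
Let $E\subset\R^2$ consist of $N\ge1$ points, and put $\delta(x)=\dist(x,E)$. Let $\sigma:\R^2\setminus E\to[L^{-1},L]$ be locally Lipschitz, with $|\nabla\sigma|\le L/\delta$ almost everywhere. Then $\sigma$ is the Jacobian of a $C(L,N)$-bi-Lipschitz homeomorphism of $\R^2$.
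\end{lemma}

\begin{proof}
First let $E=\{0\}$. We rearrange mass along rays. In the coordinates $x=e^{\tau+i\theta}$ the function $\sigma$ is $L$-Lipschitz. So is
\[
m(\tau,\theta)=2\int_{-\infty}^0\sigma(\tau+t,\theta)e^{2t}\,dt\in[L^{-1},L].
\]
Put $\tau'=\tau+\frac12\log m$. From $\partial_\tau(e^{2\tau}m)=2e^{2\tau}\sigma$ we get $\partial_\tau\tau'=\sigma/m\in[L^{-2},L^2]$. Also $|\partial_\theta\tau'|\le L^2/2$ and $|\tau'-\tau|\le\frac12\log L$. Hence $(\tau,\theta)\mapsto(\tau',\theta)$ is a $C(L)$-bi-Lipschitz homeomorphism of the cylinder. By (F3) with $p=e^\tau$, it extends to a $C(L)$-bi-Lipschitz homeomorphism of $\R^2$. Its Jacobian is $e^{2(\tau'-\tau)}\partial_\tau\tau'=\sigma$.

For $E=\{e_1,\dots,e_N\}$ define
\[
\phi_i(x)=\frac{|x-e_i|^{-2}}{\sum_j|x-e_j|^{-2}},\qquad\sigma_i=\sigma^{\phi_i},
\]
so that $\sigma=\sigma_1\cdots\sigma_N$. We have $\phi_i\le\delta/|x-e_i|$ and $|\nabla\phi_i|\le4\phi_i/\delta$. Therefore $L^{-1}\le\sigma_i\le L$ and
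\[
|\nabla\sigma_i|\le C(L)\phi_i/\delta\le C(L)/|x-e_i| .
\]
In particular $\sigma_i$ extends to a locally Lipschitz function on $\R^2\setminus\{e_i\}$.

Start with $\Phi_0$ equal to the identity. Suppose that $\Phi_{i-1}$ is a $C(L,i-1)$-bi-Lipschitz homeomorphism with Jacobian $\sigma_1\cdots\sigma_{i-1}$. Then $\sigma_i\circ\Phi_{i-1}^{-1}$ satisfies the one-point hypothesis at $\Phi_{i-1}(e_i)$, with a constant $C(L,i)$. Following $\Phi_{i-1}$ by the map for this density gives $\Phi_i$. The required map is $\Phi_N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chart}}

Rescale both $Q$ and $\Sigma$ so that $Q=[-1,1]^2$, and let $\sigma$ be the Jacobian of $h$. The measure $\mu(A)=\int_{h(A)}|\kappa|\,d\lambda_\Sigma$ on $3Q$ is absolutely continuous. We can therefore cut $3Q$ into at most $2\Omega+1$ vertical strips, each of measure at most $1/2$, and likewise into horizontal strips. Let $E$ be the set of vertices of the resulting grid, including those on the boundary of $3Q$. It has at most $(2\Omega+2)^2$ points.

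A square in $3Q$ that misses $E$ cannot meet both a vertical and a horizontal grid line. It lies in a single strip, and so has measure at most $1/2$.

Put $\delta(x)=\dist(x,E)$. For $x\in Q\setminus E$ we have $\delta(x)\le3\sqrt2$. The square $P$ with centre $x$ and half-side $\delta(x)/3$ therefore lies in $3Q$, and it misses $E$. Apply Lemma \ref{lem:small} with $U=h(\operatorname{int}P)$, $o=h(x)$ and $r=\delta(x)/(10L)$. The ball $B(o,3r)$ is compact because $3rL<\delta(x)/3$. As $P$ is convex, $h$ is $L$-bi-Lipschitz from its interior to $(U,d_U)$. We conclude that $\sigma$ is $L_1$-realisable, with $L_1=CL$, on the disc with centre $x$ and radius $\delta(x)/(80L^2)$.

Let $\epsilon=1/(80L^2)$. Take the Whitney tiling of $\R^2\setminus E$ by the maximal dyadic squares $W$ with $\diam W\le\epsilon\dist(W,E)$. Maximality gives
\begin{equation}\label{eq:whitney}
\epsilon\delta(x)/4\le\diam W\le\epsilon\delta(x),\qquad x\in W.
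\end{equation}
Let $\mathcal W$ be the set of tiles that meet $Q$. By the previous paragraph, $\sigma$ is $L_1$-realisable on each of them.

Fix a non-negative smooth function with mean one on the unit square and compact support in its interior. For any square $W$, let $\beta_W$ be the copy obtained by translating and rescaling the variable. Define
\[
\sigma'=L_1^{-2}+\sum_{W\in\mathcal W}m_W\beta_W,\qquad m_W=\frac1{|W|}\int_W\sigma-L_1^{-2}\in[0,L_1^2].
\]
On each $W\in\mathcal W$ the density $\sigma'$ has the same integral as $\sigma$, and it is $C(L)$-realisable by (F1). Lemma \ref{lem:exchange} and (F2) give a $C(L)$-bi-Lipschitz homeomorphism $\Xi$ of $\R^2$ that preserves each $W\in\mathcal W$ and carries $\sigma\,dx$ to $\sigma'\,dx$ there.

By \eqref{eq:whitney}, $|\nabla\sigma'|\le C(L)/\delta$ on $\R^2\setminus E$. Lemma \ref{lem:points} gives a $C(L,\Omega)$-bi-Lipschitz map $\Phi$ with Jacobian $\sigma'$. For Borel $A\subset Q$,
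\[
|\Phi(\Xi(A))|=\int_{\Xi(A)}\sigma'=\int_A\sigma ,
\]
so $\Phi\circ\Xi$ realises $\sigma$ on $Q$. \qed

\section{The mapping theorem for convex shapes}\label{app:convex}

\subsection{Passing to a limit}

\begin{lemma}\label{lem:limit}
Let $(\D,d)$ be a compact metric space. Let metrics $d_k$, inducing the same topology, converge uniformly to $d$, and let finite measures $\lambda_k$ converge weakly to $\lambda$. Suppose that $f_k:(\D,d_k)\to\M$ are $L$-bi-Lipschitz homeomorphisms onto a closed Riemannian surface that carry $\lambda_k$ to $\lambda_\M$. Then some $L$-bi-Lipschitz homeomorphism $(\D,d)\to\M$ carries $\lambda$ to $\lambda_\M$.
\end{lemma}

\begin{proof}
We have $d_\M(f_k(x),f_k(y))\le Ld(x,y)+o(1)$ uniformly. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a map $f$. Both Lipschitz bounds pass to the limit. For continuous $\phi$ on $\M$,
\[
\int\phi\circ f\,d\lambda=\lim_k\int\phi\circ f_k\,d\lambda_k=\int\phi\,d\lambda_\M .
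\]
The image of $f$ is compact and has full measure, so $f$ is onto.
\end{proof}

Every convex body is a Hausdorff limit of smooth bodies with positive curvature \cite{Schneider}. Identify their boundaries by radial projection from a common interior point. The area measures then converge weakly \cite{Schneider}, the geodesic distances converge uniformly \cite[Section 10.2]{BBI}, and the diameters converge. After rescaling the approximations to have area $4\pi$, Lemma \ref{lem:limit} reduces Theorem \ref{thm:convex}(i) to the case where $\D$ is smooth and strictly convex.

\subsection{Proof of Theorem \ref{thm:convex}(i)}

Let $\D=\partial V$ be smooth and strictly convex. Choose coordinates $(t,y)\in\R\times\R^2$ in which $(0,0)$ and $(\ell,0)$ are the ends of a diameter. Then $V$ lies in the cylinder $\{0\le t\le\ell,\ |y|\le\ell\}$.

\emph{Step 1: sharpening the ends.} Define
\[
T(t,y)=\frac{(t+|y|,\,y)}{1+2|y|/\ell},\qquad\text{so that}\qquad T^{-1}(t,y)=\frac{(t-|y|,\,y)}{1-2|y|/\ell}.
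\]
The map $T$ takes the cylinder onto the convex set $\{|y|\le\min(t,\ell-t,\ell/3)\}$, and the formulae show that it is $C$-bi-Lipschitz there.

We claim that $V'=T(V)$ is convex. The cone
\[
\widehat V=\{s(t,\ell-t,y):s\ge0,\ (t,y)\in V\}\subset\R\times\R\times\R^2
\]
is convex and contains $(1,0,0)$ and $(0,1,0)$. It is therefore stable under increasing either of its first two coordinates. From the formula for $T^{-1}$,
\[
V'=\{(t,y):(t-|y|,\ \ell-t-|y|,\ y)\in\widehat V\}.
\]
The first two entries are concave functions of $(t,y)$ and the last is linear, which proves the claim.

The map $T$ fixes the diameter and is a diffeomorphism off the axis. By strict convexity, $\D$ meets the axis only at the two ends. So $\partial V'=T(\D)$ is smooth away from these ends.

\emph{Step 2: a rotationally symmetric model.} For $0<t<\ell$, the section of $V'$ at height $t$ is a smooth planar convex body containing $0$. For each unit vector $\nu$, its support function $H(t,\nu)$ is concave in $t$ and satisfies $0\le H\le\min(t,\ell-t)$. Hence $H$ is $1$-Lipschitz in $t$. By Cauchy's formula, the perimeter $p(t)=\int_{\mathbb S^1}H(t,\nu)\,d\nu$ satisfies
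\begin{equation}\label{eq:p}
p\text{ is concave},\qquad|p'|\le2\pi,\qquad p(0)=p(\ell)=0 .
\end{equation}

Parametrise the boundary curves of the sections by $y(t,z)$, where $z$ is constant along their orthogonal trajectories in $\partial V'$. Then $y_t=w\nu$, with $\nu$ the outer unit normal of the section at $y(t,z)$. Keeping this $\nu$ fixed, we have
\[
(y(t',z)-y(t,z))\cdot\nu\le H(t',\nu)-H(t,\nu)\le|t'-t|,
\]
so $|w|\le1$.

Let $s(t,z)\in[0,p(t)]$ be arclength along the section, measured from one fixed trajectory. The first variation of arclength is $\partial_t s_z=wk\,s_z$, where $k\ge0$ is the planar curvature of the section. Since $\int k\,ds=2\pi$, we get $|s_t|\le2\pi$. In the smooth coordinates $t$ and $\theta=s/p\in\R/\mathbb Z$, the metric of $\partial V'$ is
\[
(1+w^2)\,dt^2+\bigl(p\,d\theta+(\theta p'-s_t)\,dt\bigr)^2,\qquad|\theta p'-s_t|\le4\pi\quad(0\le\theta\le1).
\]
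Pull these coordinates back by $T$. They parametrise $\D$ without its two ends by $(0,\ell)\times\R/\mathbb Z$, and the metric $g$ of $\D$ satisfies
\begin{equation}\label{eq:model}
c\,g_p\le g\le C\,g_p,\qquad g_p=dt^2+p(t)^2d\theta^2 .
\end{equation}
In particular $d\lambda_\D=\sigma p\,dt\,d\theta$, where $c_1\le\sigma\le C$ for an absolute constant $c_1>0$.

\emph{Step 3: making the area rotationally symmetric.} Put $\tau=\int_{\ell/2}^tdt'/p(t')$. By \eqref{eq:p}, $\tau$ ranges over $\R$, and
\[
g_p=p^2(d\tau^2+d\theta^2),\qquad|d\log p/d\tau|\le2\pi .
\]
Tile the cylinder $\R\times\R/\mathbb Z$ by squares $Q$ of side $1/4$, and let $p_Q$ be the value of $p$ at the centre of $Q$. Each $3Q$ embeds in the cylinder, and on it $g/p_Q^2$ is within absolute factors of the flat metric. The total curvature of $\D$ is $4\pi$, and this is unchanged by scaling. By Proposition \ref{prop:chart}, the density $\sigma p^2/p_Q^2$ is $C$-realisable on $Q$.

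Define $\sigma'=c_1+\sum_Qm_Q\beta_Q$, choosing $m_Q\in[0,C]$ so that $\sigma'p^2$ and $\sigma p^2$ have equal integrals over each $Q$. Then $c_1\le\sigma'\le C$ and $|\nabla\sigma'|\le C$ in the coordinates $(\tau,\theta)$. By (F1), $\sigma'p^2/p_Q^2$ is also $C$-realisable on $Q$. Lemma \ref{lem:exchange} and (F2) give a $C$-bi-Lipschitz homeomorphism of the flat cylinder that preserves each tile and carries $\lambda_\D$ to $\sigma'p^2\,d\tau\,d\theta$. Follow it by
\[
(\tau,\theta)\mapsto\Bigl(\tau,\ \frac1{\bar\sigma(\tau)}\int_0^\theta\sigma'(\tau,\theta')\,d\theta'\Bigr),\qquad\bar\sigma(\tau)=\int_0^1\sigma'(\tau,\theta')\,d\theta' .
\]
This is a diffeomorphism of the cylinder whose derivative and inverse derivative are bounded by $C$. By (F3), the composite changes $g_p$-lengths by a factor of at most $C$. It carries $\lambda_\D$ to $\bar\sigma p\,dt\,d\theta$, where $\bar\sigma\in[c_1,C]$ depends only on $t$.

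\emph{Step 4: mapping to the sphere.} We finish with the classical equal-area map of a surface of revolution. Let $A(t)=\int_0^t\bar\sigma p\,dt'$, so that $A(\ell)=4\pi$. Send $(t,\theta)$ to the point of $\Sph$ with longitude $2\pi\theta$ and colatitude $\varphi$ given by $2\pi(1-\cos\varphi)=A(t)$. This carries $\bar\sigma p\,dt\,d\theta$ to $\lambda_{\Sph}$. Relative to $g_p$, its principal stretches along parallels and meridians are
\[
\Lambda=\frac{2\pi\sin\varphi}{p}=\frac{\sqrt{A(4\pi-A)}}{p}\qquad\text{and}\qquad\varphi'=\frac{\bar\sigma}{\Lambda}.
\]

By \eqref{eq:p}, both $\int_0^tp$ and $\int_t^\ell p$ are at least $p(t)^2/(4\pi)$. So the smaller of $A$ and $4\pi-A$ is at least $cp^2$, while the larger is at least $2\pi$. Hence $\Lambda\ge c$.

For an upper bound we may suppose by symmetry that $t\le\ell/2$. Concavity gives $p(t')\le2p(t)$ for $t'\le t$, and $p(t)\ge(t/\ell)\max p$. Moreover $4\pi=A(\ell)\le C\ell\max p$. Therefore
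\[
A(t)\le Ct\,p(t)\le\frac{C\ell\,p(t)^2}{\max p}\le C\ell^2p(t)^2 ,
\]
and so $\Lambda\le C\ell$. The two bounds on $\Lambda$ imply $\ell\ge c$, and both stretches lie in $[(C\ell)^{-1},C\ell]$.

Together with \eqref{eq:model} and Step 3, this gives an area-preserving homeomorphism from $\D$ without its ends onto $\Sph$ without its poles, which changes lengths by a factor of at most $C\ell$. Removing two points from a smooth surface does not change geodesic distances. The map therefore extends to a homeomorphism satisfying \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:convex}(ii) and (iii)}

For (ii), the counts of $f(X)$ in disjoint Borel sets are the counts of $X$ in their disjoint preimages. They are independent and Poisson, and the count in $B$ has mean
\[
\int_{f^{-1}(B)}\rho\,d\lambda_\D=\int_B\rho\circ f^{-1}\,d\lambda_{\Sph}.
\]
The same argument applies to $f^{-1}$, which gives the equivalence for CSR.

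For (iii), let $\D$ be any convex shape of area $4\pi$. The ends of a diameter are at geodesic distance at least $\ell$, and their images are at most $\pi$ apart. Thus $\Lip(F^{-1})\ge\ell/\pi$.

Let $t\in[0,\ell]$ be the coordinate along this diameter. The level sets of $t$ on $\D$ are single points for $t=0$ and $t=\ell$, and closed convex curves otherwise. Their length $p_0(t)$ is concave, and the coarea formula gives
\[
\tfrac12\ell\max p_0\le\int_0^\ell p_0\,dt\le4\pi .
\]
Any two points of one level set are therefore within geodesic distance $4\pi/\ell$. The continuous odd function $x\mapsto t(F^{-1}(x))-t(F^{-1}(-x))$ has a zero on $\Sph$. So two points of one level set have antipodal images, and $\Lip(F)\ge\pi/(4\pi/\ell)=\ell/4$. \qed

\section{The mapping theorem for non-convex shapes}\label{app:general}

\subsection{Proof of Theorem \ref{thm:general}(i)}

Take a smooth triangulation of $\M$, and split each triangle into three quadrilaterals by joining its barycentre to the midpoints of its sides. This gives finitely many smooth embeddings $\chi_j:3Q\to\M$, depending only on $\M$, such that the sets $\chi_j(Q)$ tile $\M$. Fix non-negative smooth functions $\beta_j$ with integral one, supported in the interiors of these tiles.

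Let $h:\M\to\D$ be an $L$-bi-Lipschitz homeomorphism, with Jacobian $\sigma\in[L^{-2},L^2]$. Choose $m_j\in[0,C(\M,L)]$ so that $\sigma'=L^{-2}+\sum_jm_j\beta_j$ has the same integral as $\sigma$ on every tile. The pull-back of $\sigma\lambda_\M$ by $\chi_j$ is $C(\M,L,\Omega)$-realisable on $Q$, by Proposition \ref{prop:chart} applied to $h\circ\chi_j$. The pull-back of $\sigma'\lambda_\M$ is $C(\M,L)$-realisable by (F1). Lemma \ref{lem:exchange} and (F2) give a $C(\M,L,\Omega)$-bi-Lipschitz homeomorphism $\Xi$ of $\M$ carrying $\sigma\lambda_\M$ to $\sigma'\lambda_\M$.

We now apply Moser's argument \cite{Moser}. The density $\sigma'$ has mean one, is at least $L^{-2}$, and has $C^2$ norm at most $C(\M,L)$. Solve $\Delta\phi=\sigma'-1$, and put $\sigma_t=(1-t)\sigma'+t$ and $Y_t=\nabla\phi/\sigma_t$ for $0\le t\le1$. Schauder estimates bound the $C^1$ norm of $Y_t$ by $C(\M,L)$. Since $\partial_t\sigma_t+\operatorname{div}(\sigma_tY_t)=0$, the time-one flow $\Phi$ of $Y_t$ carries $\sigma'\lambda_\M$ to $\lambda_\M$. It is $C(\M,L)$-bi-Lipschitz by Gr\"onwall's inequality. Take $f=\Phi\circ\Xi\circ h^{-1}$. \qed

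\subsection{Proof of Theorem \ref{thm:general}(ii)}

We use two known results. The first combines the conformal representation theorem of Reshetnyak and Huber with Reshetnyak's convergence theorem. See \cite{Reshetnyak}, and \cite{Troyanov,CL} for closed surfaces.

\begin{known}[Reshetnyak, Huber]
A closed orientable surface of bounded integral curvature without cusps is isometric to a closed smooth Riemannian surface $(N,g_0)$ equipped with a length element $e^w ds_0$. Its area is the finite measure $e^{2w}\lambda_0$ and its curvature is $\kappa_0\lambda_0-\Delta w$, where $\lambda_0$ and $\kappa_0$ refer to $g_0$. Here $w\in L^1$ and $-\Delta w=\mu^+-\mu^-$, for finite positive measures with $\mu^+(\{x\})<2\pi$ at every point. Suppose that $w_k$ has the same mean as $w$ and that $-\Delta w_k=\mu_k^+-\mu_k^-$, with positive measures $\mu_k^\pm\to\mu^\pm$ weakly. Then the distances defined by $e^{w_k}ds_0$ converge uniformly to that defined by $e^wds_0$.
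\end{known}

\begin{known}[Burago \cite{Burago}]
Fix an Euler characteristic and positive numbers $R,\Omega,l,\epsilon$. Consider the closed oriented surfaces of bounded integral curvature with this Euler characteristic, diameter at most $R$ and total negative curvature at most $\Omega$, on which every simple closed curve shorter than $l$ bounds a disc of total positive curvature at most $2\pi-\epsilon$. Any two of them are $L$-bi-Lipschitz homeomorphic, with $L$ depending only on the fixed data.
\end{known}

Represent $\D$ as in the first theorem, and let $P_t$ be the heat semigroup of $g_0$. Put $w_k=P_{1/k}w$ and $\mu_k^\pm=P_{1/k}\mu^\pm$, and let $\D_k$ be the smooth surface $(N,e^{2w_k}g_0)$. The distances of $\D_k$ converge uniformly to that of $\D$, and their total absolute curvatures are bounded.

The area measures also converge. Indeed, $w_k\to w$ in $L^1$, and Jensen's inequality gives $e^{2w_k}\le P_{1/k}e^{2w}$. The right side converges in $L^1$, so the functions $e^{2w_k}$ are uniformly integrable and converge to $e^{2w}$ in $L^1$.

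Every atom of $\mu^+$ is smaller than $2\pi$. Hence, for some $\epsilon>0$, we can cover $N$ by finitely many open coordinate discs whose closures have $(\mu^++|\kappa_0|\lambda_0)$-measure less than $2\pi-\epsilon$. By weak convergence, the same holds with $\mu_k^+$ for large $k$. Using a Lebesgue number of the cover and the uniform convergence of distances, choose $l>0$ such that, for large $k$, every closed curve in $\D_k$ shorter than $l$ lies in one of these discs. If the curve is simple, it bounds a disc there of total positive curvature at most $2\pi-\epsilon$.

By Burago's theorem, all $\D_k$ with $k$ large are uniformly bi-Lipschitz homeomorphic to one of them. That surface is diffeomorphic to $\M$, so they are uniformly bi-Lipschitz homeomorphic to $\M$. Rescale them, by factors tending to one, to have the area of $\M$. Part (i) gives area-preserving maps $\D_k\to\M$ with a common bi-Lipschitz constant, and Lemma \ref{lem:limit} gives $f$. The assertion about Poisson processes is proved exactly as in Theorem \ref{thm:convex}(ii). \qed

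\section{A star-shaped surface with no area-preserving bi-Lipschitz map}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Burago and Kleiner \cite{BK} show that for every $\eta>0$ there is a continuous $\sigma:[0,1]^2\to[1,1+\eta]$ that is not realisable for any $L$. Then $\sigma_1=(1+\eta)\sigma$ is not realisable either. Put $v=(\sigma_1^2-1)^{1/2}>0$ and
\[
u(x)=\inf_\gamma\int_\gamma v\,ds ,
\]
where $\gamma$ ranges over paths in the square from its boundary to $x$. The function $u$ vanishes on the boundary. Its Lipschitz constant is at most $\max v$, which tends to zero with $\eta$.

Let $x$ be an interior point at which $u$ is differentiable. Appending short segments to paths shows that $|\nabla u(x)|\le v(x)$. Considering the last crossing of a small circle gives
\[
u(x)\ge\min_{|y-x|=r}u(y)+r\min_{|y-x|\le r}v(y),
\]
so $|\nabla u(x)|\ge v(x)$. The graph of $u$ therefore has area element $(1+|\nabla u|^2)^{1/2}=\sigma_1$ almost everywhere.

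Cut a small polar cap off the unit ball, and replace a square in the flat face by a similar copy of this graph. The modified part of the sphere is the graph, over a small disc, of a function $z$ that is close to $1$ and has small Lipschitz constant. In gnomonic coordinates, radial projection on this part is $x\mapsto x/z(x)$, which differs from the identity by a map with small Lipschitz constant. Elsewhere radial projection is the identity. Rescale the surface to have area $4\pi$ and call it $\D$. If the cap and $\eta$ are small enough, radial projection of $\D$ is $(1+\varepsilon)$-bi-Lipschitz.

Suppose that a bi-Lipschitz homeomorphism $F:\D\to\Sph$ takes CSR to CSR, so that it preserves area. The image of the inserted graph is a proper compact subset of $\Sph$. Lambert's azimuthal equal-area projection, with its singular point outside this subset, is bi-Lipschitz on it. Compose the parametrisation of the inserted graph with $F$, with this projection and with a suitable similarity. The result realises $\sigma_1$, a contradiction.
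\end{proof}

\section{Properties of the $K$-function estimator}\label{app:test}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Write $\langle\cdot\rangle$ for the uniform average over $\Sph$, so that $\langle\tilde\rho\rangle=1$. Write $\langle\cdot\rangle_r$ for the uniform average over pairs at distance at most $r$. Under CSR, the mapped events are independent with density $\tilde\rho$ relative to the uniform distribution. Each summand in $\tilde K_F(r)$ has mean $q$, and conditional mean $q/\tilde\rho(x)$ given $x$. As in \cite[Appendix G]{WCA}, Hoeffding's variance formula for $U$-statistics gives
\[
\Var(\tilde K_F(r))=16\pi^2\,\frac{4(n-2)\zeta_1+2\zeta_2}{n(n-1)},
\]
where
\[
\zeta_1=q^2\bigl(\langle1/\tilde\rho\rangle-1\bigr),\qquad\zeta_2=q\Bigl\langle\frac1{\tilde\rho(x)\tilde\rho(y)}\Bigr\rangle_r-q^2 .
\]
By Jensen's inequality $\zeta_1\ge0$, with equality exactly when $\tilde\rho=1$ almost everywhere. Both marginals of $\langle\cdot\rangle_r$ are uniform, so two further applications of Jensen's inequality give
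\[
\Bigl\langle\frac1{\tilde\rho(x)\tilde\rho(y)}\Bigr\rangle_r\ge\exp\bigl(-2\langle\log\tilde\rho\rangle\bigr)\ge1 .
\]
Hence $\zeta_2\ge q(1-q)$, with equality if $\tilde\rho=1$. This proves (i).

For (ii), Chebyshev's inequality and (i) give, under CSR,
\[
P\bigl(\tilde K_f(r)=0\bigr)\le\frac{\Var(\tilde K_f(r))}{(4\pi q)^2}\le\frac{2}{n(n-1)q}=\alpha .
\]
Since $\sin(r/2)=\sqrt q$, we have $r\le\pi\sqrt q\le2\pi/(n\sqrt\alpha)$. If all geodesic distances between events exceed $2\pi C_0\ell/(n\sqrt\alpha)$, then by \eqref{eq:main} all distances between mapped events exceed $r$. Thus $\tilde K_f(r)=0$.
\end{proof}

\end{document}
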